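\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Safe Circumnavigation with a Bounded Turn Rate: A Maximal Domain and the Cube-Root Cost of Range Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that senses only its distance to a hostile target cannot tell at once on which side the target lies, and a bounded turn rate leaves it little time to find out. This paper determines what the ambiguity costs for a constant-speed unicycle with exact actuation and a stationary target. For exact range and range-rate measurements, we construct a memoryless feedback that avoids the safety circle and converges to the desired circle, under any turn-rate bound that permits motion on the latter. It succeeds from every state from which safety is physically possible, except on one boundary arc, and no causal range-based controller is safe on a strictly larger set. We then use the range alone, with error at most $\varepsilon$, and allow an outer sensing circle. If the turn-rate bound exceeds the steady-state value and $\varepsilon$ is small, an initial safety margin of order $\varepsilon^{1/3}$ gives safety and an ultimate error $O(\varepsilon)$. Without an outer circle, the least sufficient margin is determined asymptotically to within a factor of two.
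\end{abstract}

\section{Introduction}
A vehicle that monitors a dangerous object must keep its distance during the approach as well as on the final orbit. It often has no satellite positioning, cannot stop, and has a minimum turning radius. Some initial states are then lost under every controller. Before deploying the vehicle, one would like to know which of the other states can be saved with the sensor on board.

Circumnavigation from range-based measurements has been achieved by sliding-mode laws \cite{matveev1}, geometric guidance \cite{cao,milutinovic} and dynamic output feedback \cite{wang}. The border-patrolling law of \cite{matveev2} combines a bounded turn rate with a safety distance, under sufficient conditions on the initial state. Our starting point is the work of Bhati, Vaishnavi and Jain \cite{bhati}. Using a barrier Lyapunov function, they prove safety and convergence for a memoryless range and range-rate feedback \cite[Theorem~4]{bhati}. Their initial states form a bounded set on which the target lies to the right of the robot. Their design needs an auxiliary circle subject to three conditions, and their control bound depends on the initial state.

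Two later papers go further. Singh and Jain \cite{singhjain} use the range alone, confine the robot to an annulus, and obtain convergence from almost all initial states in it. Their control bound also depends on the initial state, and they leave open the guarantee of a prescribed bound under range-only sensing. Singh \emph{et al.} \cite{hocbf} treat several robots with bounded inputs, but they also control the speed and assume that the initial sense of rotation is known. We know of no earlier result that gives a maximal domain for range-based control with a prescribed turn-rate bound, or the part of that domain lost to noise.

\emph{Main Features and Contributions:} We work with an explicit margin $m$, which is non-negative exactly when a robot with full state information can stay safe. Throughout, the target is stationary, the actuation is exact, and controllers are deterministic.
\begin{enumerate}
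\item For exact range and range-rate and no outer circle, one memoryless law gives safety and convergence on all of $\{m\ge0\}$ except a boundary arc (Theorem~\ref{thm:main}). This domain is maximal, even among controllers with memory (Theorem~\ref{thm:max}). The only condition on the turn-rate bound is a necessary one.
\item For range-only sensing with small error $\varepsilon$ and any turn-rate bound above the steady-state value, a margin of order $\varepsilon^{1/3}$ suffices, also in an annulus (Theorem~\ref{thm:range}). For $\varepsilon=0$, any prescribed positive margin suffices. This answers the question in \cite{singhjain} at constant speed.
\item The exponent $1/3$ is optimal if the annulus is wider than two turning radii. Without an outer circle, our asymptotic upper and lower bounds differ by a factor of two (Theorem~\ref{thm:sharp}).
\end{enumerate}
Several ingredients are borrowed. The set $\{m\ge0\}$ is a viability kernel \cite{aubin}, and its description by turning circles is classical geometry. Body-frame coordinates, the quadratic Lyapunov function and a first-order range filter are used in \cite{wang,singhjain}. Gains of alternating sign go back to Nussbaum \cite{nussbaum}, and memoryless versions appear in funnel control \cite{berger}. Here such a gain has to work under saturation, which it does because its bands are aligned with the full-rate turns.

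\emph{Preliminaries:} We write $\sat(x)=\max\{-1,\min\{1,x\}\}$ and $\|\cdot\|$ for the Euclidean norm. Solutions are understood in the Carath\'eodory sense. We need the following standard consequence of \cite[Theorem~4.7 and Lemma~9.2]{khalil}.

\begin{lemma}\label{lem:iss}
Let $F(x,w)$ be $C^1$ near $(0,0)$, with $F(0,0)=0$ and $\partial_xF(0,0)$ Hurwitz. There are $C_0,\nu>0$ such that, for all sufficiently small $\|x(0)\|$ and $\varepsilon$ and every measurable $w$ with $|w|\le\varepsilon$, the solution of $x'=F(x,w)$ satisfies $\|x(s)\|\le C_0({\rm e}^{-\nu s}\|x(0)\|+\varepsilon)$ for all $s\ge0$.
\end{lemma}

\section{System Description and Problem Formulation}

\subsection{System Description}
Let $V>0$ be the speed, $r$ the range, and $\theta$ the heading measured anticlockwise from the line of sight. As in \cite{cao,bhati},
\[
\dot r=-V\cos\theta,\qquad \dot\theta=\Omega+(V/r)\sin\theta .
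\]
We impose $|\Omega|\le\bar\Omega$, so the minimum turning radius is $\rho=V/\bar\Omega$. Put $u=\Omega/\bar\Omega$ and
\[
z=(q,p)=(-r\cos\theta,\ r\sin\theta).
\]
With a prime denoting the derivative in the arclength $s=Vt$,
\begin{equation}\label{model}
q'=1+up/\rho,\qquad p'=-uq/\rho,\qquad rr'=q .
\end{equation}
A control is \emph{admissible} if it is measurable and $|u|\le1$. The difference of two solutions of \eqref{model} with the same control rotates, so \emph{their distance is constant}.

The pair $(r,\dot r)$ determines $q=r\dot r/V$ and $|p|=\sqrt{r^2-q^2}$. It does not determine the sign of $p$, which is positive when the target is on the right. The \emph{mirror map} $(q,p,u)\mapsto(q,-p,-u)$ preserves both \eqref{model} and the measurements.

\subsection{Problem Formulation}
Let $r_s$, $r_d$ and $r_o$ be the radii of the safety, desired and outer circles. The setting of \cite{bhati} is $r_o=\infty$.

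\begin{assumption}\label{ass}
$0<r_s<r_d<r_o\le\infty$ and $\rho\le r_d$.
\end{assumption}

This assumption is in force throughout. The condition $\rho\le r_d$, that is, $\bar\Omega\ge V/r_d$, is necessary for $r\to r_d$. Otherwise $q'\ge1-r/\rho$ would make $q$ unbounded.

A \emph{causal controller} maps measurement signals to admissible controls, so that signals equal on $[0,s)$ give controls equal almost everywhere on $[0,s)$. A \emph{run} is a trajectory together with a measurement of it, such that the applied control is the response to that measurement. A trajectory is \emph{safe} if $r_s\le r\le r_o$ at all times.

\begin{problem}\label{prob}
Find a causal controller whose runs are safe and converge to the desired circle from as many initial states as possible. When $r_o-r_s>2\rho$, we also require clockwise motion in the limit, that is, $z\to(0,r_d)$, or $(r,\theta)\to(r_d,\pi/2)$.
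\end{problem}

\section{Solution Approach and Control Design}

\subsection{Solution Approach}
For $\sigma=\pm1$, the full-rate turn $u=\sigma$ rotates $z$ about $(0,-\sigma\rho)$ on a circle of radius
\[
D_\sigma=\sqrt{q^2+(p+\sigma\rho)^2}.
\]
Under any admissible control,
\begin{equation}\label{Dprime}
(D_\sigma^2)'=2q(1-\sigma u).
\end{equation}
We call a maximal interval with $q<0$ an \emph{inbound leg}, and one with $q>0$ an \emph{outbound leg}. Both $D_+$ and $D_-$ are non-increasing on inbound legs and non-decreasing on outbound legs. Define
\begin{align*}
c&=\begin{cases}\max\{D_+,D_-\}-\rho,&q\le0,\\ r,&q\ge0,\end{cases}\\
h&=\begin{cases}\max\{r,2\rho-c\},&q\le0,\\ \min\{D_+,D_-\}+\rho,&q\ge0,\end{cases}
\end{align*}
and the \emph{margin}
\begin{equation}\label{margin}
m=\min\{c-r_s,\ r_o-h\}.
\end{equation}
The branches agree at $q=0$. The margin depends only on $(q,|p|)$, hence only on $(r,\dot r)$. It is $1$-Lipschitz in $z$. Along a trajectory it is $2$-Lipschitz in $s$, because $r$ and $D_\pm$ are, by \eqref{Dprime} and $|q|\le D_\pm$. Moreover,
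\[
\max\{|p|,r-\rho\}\le c\le r\le h .
\]
The next two lemmas show that $\mathcal K=\{m\ge0\}$ is the set on which Problem~\ref{prob} is solvable with full state information.

\begin{lemma}\label{lem:nec}
Under any admissible control, $\inf r\le c(0)$ and $\sup r\ge h(0)$. Hence a safe trajectory has $m\ge0$ at all times.
\end{lemma}

\begin{proof}
If $r$ is bounded on a leg, then $q\to0$ along some sequence tending to its right end, since either the leg is finite or $\int|q|<\infty$. On an inbound leg, $c$ is non-increasing and $r\le|p|+|q|\le c+|q|$. This proves the first claim for $q(0)<0$, and it is trivial for $q(0)\ge0$.

For the second claim we may assume that $r$ is bounded. Since $q'\ge1-r/\rho$, the limiting range $r_1$ of an outbound leg is at least $\rho$. On such a leg $h$ is non-decreasing and tends to $\max\{r_1,2\rho-r_1\}=r_1$. This settles $q(0)>0$. For $q(0)\le0$, the claim is trivial unless $2\rho-c(0)>r(0)$, which forces $c(0)<\rho$. In that case the initial inbound leg, if there is one, reaches $r<\rho$ and therefore ends, at a range at most $c(0)$. An outbound leg then starts, with $h\ge2\rho-c(0)=h(0)$.

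The last assertion follows by shifting the initial time.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $0<a\le r_f\le b\le\infty$ and $\rho\le r_f<\infty$. If $c(z)\ge a$ and $h(z)\le b$, then a piecewise constant admissible control steers $z$ in finite time to one of $(0,\pm r_f)$, with $a\le r\le b$ throughout. If $b-a\ge2\rho$, the endpoint can be taken to be $(0,r_f)$.
\end{lemma}

\begin{proof}
An infinite $b$ may be replaced by a large finite one. If $q<0$, apply the full-rate turn with the larger $D_\sigma$. The range decreases to $c(z)$, where $q=0$ and still $h\le b$. From a state with $q\ge0$, apply the full-rate turn with the smaller $D_\sigma$ until the range has increased to $h$. We are now at $(0,\pm r_1)$ with $\max\{a,\rho\}\le r_1\le b$.

If $|p_1+p_2|\ge2\rho$, the control $u=-2\rho/(p_1+p_2)$ is admissible. It takes $(0,p_1)$ to $(0,p_2)$ in half a turn, with monotone range. This gives the move $\pm r_1\to\pm r_f$. If $b-a\ge2\rho$, it also gives $-r_1\to-b\to a\to b\to r_f$.
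\end{proof}

\subsection{Control Design}
Let $r_o=\infty$ until the end of Section~\ref{sec:stab}, so that $m=c-r_s$. Set
\[
D_*=r_s+\rho,\qquad r_*=\sqrt{r_s^2+2\rho r_s}.
\]
The part of $\{m=0\}$ with $q<0$ consists of the head-on state $z_*=(-r_*,0)$ and the two mirror arcs
\[
\Gamma_\pm=\{q<0,\ m=0,\ \pm p>0\}.
\]

On an inbound leg, the full-rate turn away from the target conserves $m$. As its direction is unknown, we assign the two directions alternately to bands of values of $m$ that accumulate at zero. Choose
\begin{equation}\label{params}
0<\delta<\frac{(r_d-r_s)D_*}{4r_d},\qquad \kappa_0>\frac{\rho}{r_dr_*}.
\end{equation}
Since $D_*<2r_d$, we have $2\delta<r_d-r_s$. Put $a_j=4^{-j}\delta$ for integers $j\ge0$. Let $\kappa$ be the continuous function on $(0,\infty)$ with
\[
\kappa(m)=\begin{cases}(-1)^j\,4/a_j,& a_j/2\le m\le a_j,\\ \kappa_0,& m\ge2\delta,\end{cases}
\]
that is affine on each remaining interval. The controller is $\Omega=\bar\Omega u$, where
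\begin{equation}\label{law}
u=\begin{cases}
-\sat\big(\frac{\rho}{r_d}+\kappa(m)q\big),& q<0,\ m>0,\\[2pt]
1,& q<0,\ m\le0,\ r>r_s,\\[2pt]
-\sat\big(\frac{\rho}{r_d}+\kappa_0q\big),&\text{otherwise}.
\end{cases}
\end{equation}
It is a function of $(r,\dot r)$ alone and satisfies $|\Omega|\le\bar\Omega$. On the open set $\mathcal O=\{m>0\}$, the argument of $\sat$ is $\rho/r_d+\kappa(m)\min\{q,0\}+\kappa_0\max\{q,0\}$. The closed loop is therefore locally Lipschitz on $\mathcal O$. Note also that
\begin{equation}\label{axis}
q'=1-p/r_d\qquad\text{when }q=0 .
\end{equation}

\section{Stability Analysis and Maximality}\label{sec:stab}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $r_o=\infty$, and consider \eqref{model} under \eqref{params}--\eqref{law} with exact measurements. From every $z(0)\in\mathcal K\setminus\Gamma_-$ there is a unique solution on $[0,\infty)$. It satisfies $r\ge r_s$ at all times, and $(r,\theta)\to(r_d,\pi/2)$. If $\rho<r_d$, this equilibrium is locally exponentially stable.
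\end{theorem}

The proof rests on two lemmas. The first shows that a band of the correct sign cannot be crossed.

\begin{lemma}\label{lem:band}
Let $\sigma=(-1)^j$. If $m=a_j$ and $\sigma p\ge0$ at some instant of an inbound leg of the closed loop, then $m>a_j/2$ on the rest of that leg.
\end{lemma}

\begin{proof}
Write $a=a_j$, and follow the leg from that instant up to the first time, if any, at which $m=a/2$. On this interval $\kappa(m)=4\sigma/a$. Since $0<\rho/r_d\le1$, we have $u=\sigma$ whenever $q\le-a/2$. If $p=0$, then $|q|=r\ge c>a/2$, so $(\sigma p)'=|q|/\rho>0$. Thus $\sigma p$ stays non-negative and $m=D_\sigma-D_*$.

Next, $q'\ge g:=(r_d-r_s)/(2r_d)$ on the interval. For $\sigma=1$ this follows from $u\ge-\rho/r_d$ and $0\le p\le c\le r_s+\delta$. For $\sigma=-1$ we have $u<0$ and $p\le0$, so $q'\ge1$.

By \eqref{Dprime}, $m$ is constant while $q\le-a/2$, and $|m'|\le2|q|/D_*$ afterwards. Taking $|q|$ as the variable of integration, we see that $m$ decreases by at most
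\[
\int_0^{a/2}\frac{2x}{gD_*}\,dx=\frac{a^2}{4gD_*}<\frac a8,
\]
because $a\le\delta<gD_*/2$. Hence $m$ does not reach $a/2$.
\end{proof}

\begin{lemma}\label{lem:out}
If $q(0)\ge0$ and $r(0)\ge r_s$, then the closed loop has a unique solution on $[0,\infty)$. It is safe and tends to $(0,r_d)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to $r(0)>r_s$.} Let $r(0)=r_s$. If $q(0)>0$, the third branch of \eqref{law} is active near $z(0)$, and the solution enters $\mathcal O$ at once. If $q(0)=0$, then by \eqref{axis} the third branch gives $q'>0$ on a neighborhood $N$ of $z(0)$. Its solution enters $\mathcal O\cap\{q>0\}$, and so solves the closed loop.

No other solution exists in $N$. Indeed, once $q>0$, it stays positive while $z\in N$. An inbound leg starting in $N$ would therefore be preceded only by $q\le0$, and would lie in $r<r_s$. There the third branch is active and $q'>0$, which is impossible on a leg that starts from $q=0$. So $q\ge0$, and only the third branch is used.

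\emph{Step 2: The gain stays positive.} Let $r(0)>r_s$, and consider the maximal solution in $\mathcal O$. Each inbound leg starts with $q=0$ and $q'\le0$. By \eqref{axis}, it starts with $p\ge r_d$, hence with $m>2\delta$.

While $m\ge\delta$ on this leg, $\kappa(m)$ is a convex combination of $\kappa_0$ and $4/\delta$. At $p=0$ we would have $|q|=r\ge\max\{r_*,\delta\}$, hence $\kappa(m)|q|>\rho/r_d$, $u>0$ and $p'>0$. So $p$ stays positive. If $m$ reaches $\delta$, Lemma~\ref{lem:band} applies with $j=0$. Thus $m>\delta/2$ and $\kappa(m)>0$ on every inbound leg. Since $r$ decreases only on these legs, and $m=r-r_s$ off them, we get $m\ge\min\{m(0),\delta/2\}$ throughout.

\emph{Step 3: Convergence.} For $E=q^2+(p-r_d)^2$,
\[
E'=2q(1+r_du/\rho).
\]
With a positive gain, $E'\le0$, and $E'<0$ when $q<0$. The solution thus stays in a compact subset of $\mathcal O$ and exists for all time. Its $\omega$-limit set is invariant, and $E$ is constant there. A limit point with $q<0$ would have $m\ge\delta/2$ and $E'<0$, so $q\ge0$ on the limit set. There $u=-\rho/r_d$, by $E'=0$ if $q>0$ and by \eqref{law} if $q=0$. The motion in the limit set is therefore a uniform rotation about $(0,r_d)$. It remains in $q\ge0$ only if it is the center itself.
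\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:out}, we may assume $q(0)<0$.

Suppose first that $z(0)\in\Gamma_+\cup\{z_*\}$. Since $m$ cannot increase on an inbound leg, every solution has $u=1$ as long as $q<0$ and $r>r_s$. This control moves $z$ along $\Gamma_+$ to $(0,r_s)$, where Lemma~\ref{lem:out} applies.

Now let $m(0)>0$, and let $[0,S)$ be the maximal interval on which the solution stays in $\{q<0,\ m>0\}$. On it, $r$ decreases and $z'$ is bounded. The state has a limit $\bar z=(\bar q,\bar p)$ as $s\to S$. This is clear if $S<\infty$. If $S=\infty$, then $q$ is integrable and Lipschitz, so $q\to0$. Hence $|p|\to\lim r\ge r_s$, and $p$ converges.

If $m(\bar z)>0$, then $\bar q=0$. For $S<\infty$, Lemma~\ref{lem:out} applies from $\bar z$. For $S=\infty$, the point $\bar z\in\mathcal O$ is an equilibrium, so $\bar z=(0,r_d)$ by \eqref{axis}.

If $m(\bar z)=0$, then $m(s_j)=a_j$ for all large $j$, at times $s_j\to S$. Lemma~\ref{lem:band} forces $(-1)^jp(s_j)<0$ for all these $j$. Hence $\bar p=0$ and $\bar z=z_*$. As $\bar q\ne0$, the time $S$ is finite, and the first case continues the solution.

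Finally, near $(0,r_d)$ we have $m>2\delta$. If $\rho<r_d$, the law there is $u=-\rho/r_d-\kappa_0q$. The linearization has the Hurwitz characteristic polynomial $\lambda^2+(\kappa_0r_d/\rho)\lambda+r_d^{-2}$.
\end{proof}

\subsection{Maximality of the Domain}

\begin{theorem}\label{thm:max}
Let $r_o=\infty$. No causal controller measuring $(r,\dot r)$ exactly has safe runs both from a point of $\Gamma_+$ and from its mirror image. Consequently, none is safe on a set that strictly contains $\mathcal K\setminus\Gamma_-$.
\end{theorem}

\begin{proof}
Consider a safe run from $\Gamma_\sigma$. For small $s$ we have $q<0$ and $m=D_\sigma-D_*$. By Lemma~\ref{lem:nec} and \eqref{Dprime}, $D_\sigma$ is constant, so $u=\sigma$ almost everywhere on an initial interval. Safe runs from two mirror points are thus mirror images on an initial interval. They have equal measurements and opposite controls there, which contradicts causality. The last assertion follows because no safe trajectory starts outside $\mathcal K$.
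\end{proof}

\begin{remark}
Suppose that the controller of \cite{bhati} gives a safe convergent trajectory with $\theta(0)\in(0,\pi)$ and $|\Omega|\le\bar\Omega$. Then $\rho\le r_d$, and $z(0)\in\mathcal K\setminus\Gamma_-$ by Lemma~\ref{lem:nec}. So Theorem~\ref{thm:main} covers every initial state of \cite[Theorem~4]{bhati}, with no larger turn-rate bound. The example in \cite{bhati} has $r_d=1$~m, $r_s=0.4$~m and $V=0.6$~m/s. Its guaranteed domain is bounded and lies within $30^\circ<\theta<150^\circ$. With the least possible bound, $\bar\Omega=0.6$~rad/s, Theorem~\ref{thm:main} covers every heading at every range $r\ge r_*\approx0.98$~m.
\end{remark}

\begin{remark}
Some singularity in \eqref{law} is unavoidable. For a bounded feedback that is locally Lipschitz in $z$ on the whole plane, the safe initial states form a closed set. If that set contained $\mathcal O$, it would contain both $\Gamma_+$ and $\Gamma_-$. Theorem~\ref{thm:max} excludes this for a feedback of $(r,\dot r)$.
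\end{remark}

\section{Robot Motion under Noisy Range-Only Sensing}
We again allow $r_o\le\infty$. The only measurement is now an arbitrary Borel signal $\tilde r$ with $|\tilde r(s)-r(s)|\le\varepsilon$ for all $s$. The controller may use a clock and its own past commands.

\subsection{A Sufficient Margin}

\begin{theorem}\label{thm:range}
Let Assumption~\ref{ass} hold with $\rho<r_d$. There are $C_0,C_1,\mu_0>0$, depending only on $r_s,r_d,r_o,\rho$, with the following property. For each $\mu\in(0,\mu_0]$ there is a causal range-only controller with $|\Omega|\le\bar\Omega$ such that, whenever $0\le\varepsilon\le\mu^3/C_1$, every run with $m(0)\ge\mu$ satisfies
\begin{equation}\label{goal}
r_s<r(s)<r_o\ \ \forall s\ge0,\quad \limsup_{s\to\infty}\|z(s)-z_d\|\le C_0\varepsilon,
\end{equation}
for some $z_d\in\{(0,\pm r_d)\}$. If $r_o-r_s>2\rho$, then $z_d=(0,r_d)$.
\end{theorem}

The controller locates the target from three samples on a short arc, moves to the desired circle, and then applies a first-order feedback. We treat these parts before proving the theorem.

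A \emph{probe} applies $u=\sigma\in\{\pm1\}$ for a length $2\ell$, where $\alpha=\ell/\rho\le1$. Let $y_0,y_1,y_2$ be the values of $\tilde r^2/2$ at its start, midpoint and end. The midpoint state $(q_1,p_1)$ is estimated by
\begin{equation}\label{est}
\hat q_1=\frac{y_2-y_0}{2\rho\sin\alpha},\qquad
\sigma\hat p_1=\frac{y_0-2y_1+y_2}{2\rho(1-\cos\alpha)}-\rho .
\end{equation}
Let $\hat z$ be this estimate propagated by \eqref{model} with the applied control.

\begin{lemma}\label{lem:probe}
If $r+\varepsilon\le R$ during the probe, then
\[
|\hat p_1-p_1|\le\frac{2R\varepsilon}{\rho(1-\cos\alpha)},\qquad
\|\hat z-z\|\le\frac{6R\rho\varepsilon}{\ell^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{model}, at signed arclength $\rho\varphi$ from the midpoint, $r^2/2$ exceeds its midpoint value by
\[
\rho q_1\sin\varphi+\rho(\sigma p_1+\rho)(1-\cos\varphi).
\]
So \eqref{est} is exact without noise. Each $y_i$ has error at most $R\varepsilon$. This gives the first bound, and also $|\hat q_1-q_1|\le R\varepsilon/(\rho\sin\alpha)$. For the second bound, use $\sin\alpha\ge\alpha^2/2$, $1-\cos\alpha\ge2\alpha^2/5$ and $\sqrt{2^2+5^2}<6$, and recall that $\|\hat z-z\|$ is constant.
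\end{proof}

\begin{lemma}\label{lem:finish}
Let $\rho<r_d$, and let $\eta>0$ and $\varepsilon\ge0$ be sufficiently small in terms of $r_s,r_d,r_o,\rho$. Suppose that at some instant the controller holds $\eta$ and an estimate $\hat z$ with $\|\hat z-z\|<\eta$, and that $m(z)\ge2\eta$. Then it can achieve \eqref{goal} from that instant on, with $z_d$ as in Theorem~\ref{thm:range}.
\end{lemma}

\begin{proof}
We have $m(\hat z)\ge\eta$. Apply the control that Lemma~\ref{lem:transfer} gives for $\hat z$, with $a=r_s+\eta$, $b=r_o-\eta$ and $r_f=r_d$. The true range stays in $(r_s,r_o)$, and $z$ ends within $\eta$ of a known point $z_d=(0,\sigma r_d)$. If $r_o-r_s>2\rho$ and $\eta$ is small, we can take $\sigma=1$. From then on, use
\[
u=-\sigma\sat\Big(\frac{\rho}{r_d^2}(r_d+\tilde r-\xi)\Big),\qquad \xi'=\frac{\tilde r-\xi}{r_d},
\]
with $\xi$ initialized at $r_d$.

By mirror symmetry, let $\sigma=1$. Put $x=(q,\,p-r_d,\,r-\xi)$ and $w=\tilde r-r$. The closed loop is smooth near $(x,w)=(0,0)$, has an equilibrium there, and has the Jacobian in $x$
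\[
\frac1{r_d}\begin{bmatrix}0&-1&-1\\1&0&0\\1&0&-1\end{bmatrix}.
\]
The characteristic polynomial of the bracketed matrix is $\lambda^3+\lambda^2+2\lambda+1$, which is Hurwitz. Initially $\|x\|\le2\eta$, so Lemma~\ref{lem:iss} gives both parts of \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $R=2r_o$ if $r_o<\infty$, and $R=12r_d$ otherwise. Put $C_1=1600R\rho$ and $\ell=\mu/8$. All smallness conditions below hold if $\mu_0$ is small.

\emph{Step 1: Approach, needed only if $r_o=\infty$.} Suppose that the current sample $\tilde r_0$ exceeds $10r_d$. Perform a probe. By Lemma~\ref{lem:probe}, the estimation error is at most $12\tilde r_0\rho\varepsilon/\ell^2\le\tilde r_0/10$. Since $c\ge r-\rho$, at the end of the probe
\[
c(\hat z)\ge\tilde r_0-\varepsilon-2\ell-\rho-\tilde r_0/10\ge\tilde r_0/2 .
\]
Apply Lemma~\ref{lem:transfer} to $\hat z$ with $a=r_f=\tilde r_0/2$ and $b=\infty$. The true range stays at least $0.4\tilde r_0>4r_d$, so $m>2r_d$. The next sample is at most $0.7\tilde r_0$. After finitely many repetitions, the sample is at most $10r_d$ and still $m\ge\mu$. This step only requires $\ell$, $\varepsilon$ and $\varepsilon/\ell^2$ to be small.

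\emph{Step 2: Localization.} Perform a probe. As $m$ is $2$-Lipschitz in $s$, we have $m\ge\mu-4\ell=\mu/2$ throughout it. Also $r+\varepsilon\le R$, so
\[
\|\hat z-z\|\le384R\rho\varepsilon/\mu^2<\mu/4 .
\]
Lemma~\ref{lem:finish} with $\eta=\mu/4$ completes the proof.
\end{proof}

Theorem~\ref{thm:range} has no exceptional set within $\{m\ge\mu\}$. This does not conflict with the topological obstruction noted in \cite{singhjain}, which concerns continuous feedback.

\subsection{The Least Sufficient Margin}
Define
\[
\gamma=\frac{r_*}{D_*}=\sqrt{1-\frac{\rho^2}{D_*^2}},\qquad
\Lambda=\gamma\,(\rho^2\varepsilon)^{1/3}.
\]

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold with $\rho<r_d$, and fix $K>0$. The following hold for all sufficiently small $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $K<2^{4/3}$ and $r_o-r_s>2\rho$ (including $r_o=\infty$), then every causal range-only controller has an unsafe run with $m(0)\ge K\Lambda$.
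\item[(b)] If $K>2^{7/3}$ and $r_o=\infty$, then some causal range-only controller achieves \eqref{goal}, with $z_d=(0,r_d)$, on every run with $m(0)\ge K\Lambda$.
\end{enumerate}
\end{theorem}

In both proofs, the terms $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform in the controller and the run.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose $\beta>2$ with $2^{7/3}/\beta>K$, and define $b$ and $L$ by
\[
\varepsilon=\frac{\beta^3\rho b^3}{16r_*^3},\qquad L=\frac{\beta\rho b}{r_*}.
\]
Let the robot have position $(X,Y)$ and heading $\psi=\rho^{-1}\int_0^su$, all zero at $s=0$. On $[0,L]$ we have $X=O(b)$ and $Y=O(b^2)$.

\emph{Step 1: Candidate targets.} Put $A_0=\sqrt{r_*^2+2\rho b-2b^2}$. Consider targets at $(A,-\sigma b)$ with $\sigma=\pm1$ and $A=A_0+O(b^3)$, and denote their ranges by $r_{\sigma,A}(s)$. The initial state is $(-A,\sigma b)$, for which
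\begin{equation}\label{cand}
\begin{aligned}
D_{-\sigma}^2&=D_*^2-b^2+O(b^3)<D_*^2,\\
D_\sigma^2&=D_*^2+4\rho b-b^2+O(b^3)<D_*^2+4\rho b .
\end{aligned}
\end{equation}
Here $h\to\max\{r_*,2\rho-r_s\}<r_s+2\rho<r_o$, so the outer term in \eqref{margin} is inactive. Therefore
\[
m(0)=(2+o(1))\frac{\rho b}{D_*}=\Big(\frac{2^{7/3}}{\beta}+o(1)\Big)\Lambda\ge K\Lambda .
\]
For each candidate, $q=-r_*+O(b)$ and $r=r_*+O(b)$ on $[0,L]$.

\emph{Step 2: A common measurement.} On $[0,L]$, let $\tilde r$ be the average of $r_{+,A_0}$ and $r_{-,A_0}$, sampled and held on a grid of mesh $O(b^4)$. By causality, this defines $\tilde r$ and $u$ recursively, one grid interval at a time. We have $r_{+,A_0}^2-r_{-,A_0}^2=4bY$ and $\partial r_{\sigma,A}/\partial A=1+O(b^2)$. It follows that
\begin{equation}\label{resid}
r_{\sigma,A}-\tilde r=\sigma bY/r_*+(A-A_0)+O(b^4).
\end{equation}

\emph{Step 3: Choice of the target.} Let $S\le L$ be the first time at which $s+\rho|\psi(s)|=L$. On $[0,S]$,
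\[
|Y'|\le|\psi|\le\min\{s,L-s\}/\rho .
\]
So the values of $Y$ fill an interval of length at most $L^2/(4\rho)$. Let $Y_0$ be its midpoint. Choose $\sigma$ with $\sigma\psi(S)\le0$, and put $A=A_0-\sigma bY_0/r_*$. By \eqref{resid}, on $[0,S]$,
\[
|r_{\sigma,A}-\tilde r|\le\frac{bL^2}{8\rho r_*}+O(b^4)=\frac{2\varepsilon}{\beta}+O(b^4)<\varepsilon .
\]
The measurement is thus valid for this target. Extend it from $S$ on by sampling and holding the true range with mesh $\varepsilon$. This gives a run.

By the choice of $\sigma$, $\int_0^S(1-\sigma u)\,ds=S+\rho|\psi(S)|=L$. By \eqref{Dprime}, $D_\sigma^2$ therefore decreases on $[0,S]$ by $(2\beta+o(1))\rho b>4\rho b$, while $D_{-\sigma}$ does not increase. Now \eqref{cand} gives $m(S)<0$, and the run is unsafe by Lemma~\ref{lem:nec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Put $\mu=K\Lambda$ and $\ell=(2\rho^2\varepsilon)^{1/3}$, so that $4\gamma\ell=2^{7/3}\Lambda$. Define $\eta$ by
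\[
\mu=4\gamma\ell+5\eta .
\]
Then $\eta$ is a fixed positive multiple of $\ell$. After Step~1 of the proof of Theorem~\ref{thm:range}, the sample is at most $10r_d$ and $m\ge\mu$.

\emph{Step 1: A short probe.} Perform a probe of length $2\ell$ with $u=1$. Lemma~\ref{lem:probe} gives a known error bound $\zeta=O(\ell)$. The margin decreases only on inbound legs. There $D=\max\{D_+,D_-\}$ satisfies $q^2\le D^2-\rho^2$, so $|m'|\le2|q|/D\le2\gamma+o(1)$ whenever $m\le\mu$. Hence, during the probe,
\begin{equation}\label{left}
m\ge\mu-(4\gamma+o(1))\ell\ge2\eta .
\end{equation}

\emph{Step 2: Choice of a side.} At the end of the probe, we select $\sigma$ such that
\begin{equation}\label{side}
\sigma p\ge-\rho,\quad\text{and either } q\ge0 \text{ or } D_\sigma\ge D_*+2\eta .
\end{equation}
Let $(\hat q,\hat p)$ be the current estimate. If $|\hat p|>\zeta$, take $\sigma=\sgn\hat p=\sgn p$. Then $D_\sigma=\max\{D_+,D_-\}$, and \eqref{left} gives \eqref{side}.

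Otherwise $p=O(\ell)$ and $|q|\ge r_s-O(\ell)$ throughout the probe. The first condition in \eqref{side} then holds for both signs, and $q$ has the sign of $\hat q$ throughout. If $\hat q>0$, take $\sigma=1$.

It remains to treat $\hat q<0$. The radius $D_+$ is constant during the probe. Estimate it by $\hat D=(2y_1+2\rho\hat p_1+\rho^2)^{1/2}$. Lemma~\ref{lem:probe}, with $R=r+O(\ell)$, gives
\[
|\hat D^2-D_+^2|\le(8+o(1))\,r\rho^2\varepsilon/\ell^2=(4+o(1))\,r\ell .
\]
Since $D_\pm^2=r^2+\rho^2+O(\ell)$, we get $\hat D-D_+=O(\ell)$. The same identity shows that $r/D_\pm\le\gamma+o(1)$ whenever $D_\pm\le D_*+O(\ell)$. Consequently,
\begin{equation}\label{Derr}
|\hat D-D_+|\le(2\gamma+o(1))\ell\quad\text{if } D_+\le D_*+O(\ell).
\end{equation}

If $\hat D\ge D_*+\mu/2$, take $\sigma=1$. Either $D_+>D_*+\mu$, or \eqref{Derr} gives $D_+\ge D_*+\frac52\eta-o(\ell)$. In both cases \eqref{side} holds.

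If $\hat D<D_*+\mu/2$, take $\sigma=-1$. Now \eqref{Derr} applies and gives $D_+<D_*+\mu$. Since the probe began with $q<0$ and $m\ge\mu$, it began with $D_-\ge D_*+\mu$. Below that level, $|D_-'|\le2r/D_-\le2\gamma+o(1)$. So the probe ends with $D_-\ge D_*+5\eta-o(\ell)$, and \eqref{side} holds.

\emph{Step 3: A long probe.} Apply $u=\sigma$ for a quarter turn. Write $(q,\sigma p+\rho)=D_\sigma(\sin\varphi,\cos\varphi)$. Then $\varphi'=1/\rho$, and initially $|\varphi|\le\pi/2$ by \eqref{side}. The turn thus consists of a part with $q<0$ followed by a part with $q\ge0$, either of which may be empty. On the first part, $m\ge D_\sigma-D_*\ge2\eta$. On the second, $m=r-r_s$ is non-decreasing. Together with \eqref{left}, this gives $m\ge2\eta$ throughout.

The quarter turn is itself a probe, with $\alpha=\pi/4$. By Lemma~\ref{lem:probe}, it yields an estimate with error $O(\varepsilon)<\eta$. Lemma~\ref{lem:finish} completes the proof.
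\end{proof}

\section{Conclusion and Further Remarks}
Consider the problem without an outer circle. With exact range and range-rate, not knowing the side of the target costs one boundary arc of the viability kernel, and memory cannot enlarge the resulting domain. With a noisy range alone and $\bar\Omega>V/r_d$, the least uniform margin that guarantees safety lies between $(2^{4/3}-o(1))\Lambda$ and $(2^{7/3}+o(1))\Lambda$, where $\Lambda=\gamma(\rho^2\varepsilon)^{1/3}$. In particular, a margin proportional to the sensor error is insufficient when that error is small.

These results have limits. The law \eqref{law} is analyzed for exact measurements and Carath\'eodory solutions, and we claim no robustness for it near the boundary of $\mathcal K$. The controllers that tolerate noise rely on exact execution of their commands during a finite transient. We report no simulations or experiments. The exact constant in Theorem~\ref{thm:sharp} remains open, as do the corresponding margins for moving targets and for actuator errors.

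\begin{thebibliography}{99}
\bibitem{matveev1} A. S. Matveev, H. Teimoori, and A. V. Savkin, ``Range-only measurements based target following for wheeled mobile robots,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{cao} Y. Cao, ``UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements,'' \emph{Automatica}, vol.~55, 2015; arXiv:1404.3221.
\bibitem{milutinovic} D. Milutinovi\'c, D. Casbeer, Y. Cao, and D. Kingston, ``Coordinate frame free Dubins vehicle circumnavigation using only range-based measurements,'' \emph{Int. J. Robust Nonlinear Control}, vol.~27, 2017.
\bibitem{wang} J. Wang, B. Ma, and K. Yan, ``Target circumnavigation of mobile robots using range-only measurements,'' 2024.
\bibitem{matveev2} A. S. Matveev, H. Teimoori, and A. V. Savkin, ``A method for guidance and control of an autonomous vehicle in problems of border patrolling and obstacle avoidance,'' \emph{Automatica}, vol.~47, 2011.
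\bibitem{bhati} G. S. Bhati, A. Vaishnavi, and A. Jain, ``Safe circumnavigation of a hostile target using range-based measurements,'' arXiv:2501.06528, 2025.
\bibitem{singhjain} A. Singh and A. Jain, ``Range-only dynamic output feedback controller for safe and secure target circumnavigation,'' arXiv:2501.08058.
\bibitem{hocbf} S. Singh, A. Singh, A. Tiwari, L. Bri\~n\'on-Arranz, and K. Fujisawa, ``Safe circumnavigation on heterogeneous orbits: A range-only HOCBF-QP framework for nonholonomic multi-agent systems,'' arXiv:2611.09112, 2026.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Systems Control Lett.}, vol.~3, 1983.
\bibitem{berger} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Systems}, vol.~33, 2021.
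\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
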